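# On the Minimizer of a Sum of Convex Functions Whose Partial Sums Are Minimized in a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $m$ smooth strongly convex functions on $\mathbb R^n$, and suppose that every sum of at most $k$ of them has its minimizer in the unit ball. We ask where the minimizer of the full sum can be. For $n\ge m$ we find the set of possible minimizers exactly, for every $k$ and every condition number. The case $k=1$ is a bound of Zamani, Glineur and Hendrickx.

The set is a ball of some radius $R>1$. In any dimension $n\ge2$ we determine $R^2-1$ up to absolute constants when $m\ge 2k$. For fixed dimension and condition number, its order is $k^{-1}(1-k/m)^{1/(n-1)}$ for all $k<m$.

We also treat sums of exactly $k$ functions. In high dimension they give no better bound than the individual summands do. For quadratic summands they do give a better bound, which we compute exactly.

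## I. Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^n}\ \sum_{i\in[m]}f_i(x),\tag{1}$$
in which each $f_i$ is $L$-smooth and $\mu$-strongly convex, with condition number $\kappa=L/\mu>1$. In distributed optimization $f_i$ is the private cost of an agent, and one would like to locate the solution $x^\star$ of (1) from the solutions found by small groups of agents,
$$x_S^\star=\operatorname*{argmin}_{x\in\mathbb R^n}\sum_{i\in S}f_i(x),\qquad \emptyset\ne S\subseteq[m].$$
This suggests a question of Helly type. *If $x_S^\star$ lies in the unit ball whenever $|S|\le k$, where can $x^\star$ be?* We write $R_n(m,k)$ for the supremum of $\|x^\star\|$ under this assumption. Clearly $R_1(m,k)=1$, so we take $n\geq2$.

Earlier work on possible minimizers uses individual summands. Kuwaranancharoen and Sundaram [1] treated two strongly convex functions with known minimizers. Hendrickx and Rabbat [2] proved $R_n(m,1)\le1+\sqrt\kappa$ and showed with two quadratics that the order $\sqrt\kappa$ occurs. Zamani, Glineur and Hendrickx [3] used the interpolation conditions of [4] to describe all possible minimizers given those of the summands. They deduced the tight bound $R_n(m,1)\le\frac12(\sqrt\kappa+1/\sqrt\kappa)$ [3, Theorem 5.1].

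Minimizers of partial sums appear in the redundancy conditions of fault-tolerant optimization [5] and in the statistical analysis of one-shot averaging [6], [7]. The closest geometric statement is the no-dimension Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [8], which concerns intersections of convex sets. To our knowledge, $R_n(m,k)$ has not been studied for $k\ge2$.

After the lemmas of Section II, we prove in Section III that for $n\ge m$,
$$R_n(m,k)^2=1+\frac{(\kappa-1)^2}{\kappa}\,\frac{s}{(1+s)^2},\qquad s=\sqrt{\frac{m-k}{k(m-1)}}.\tag{2}$$
The theorem covers any range of group sizes, and it shows that the whole gain over [3] comes from comparing groups of different sizes.

In Section IV we show that for all $n\geq 2$ and $m\ge2k$,
$$R_n(m,k)^2-1\asymp\frac{(\kappa-1)^2}{\kappa}\,\frac{\sqrt{\min\{n,k\}}}{k}$$
with absolute constants. We also find the order for all $k<m$ when $n$ and $\kappa$ are fixed. Section V treats quadratic summands, which attain (2) only for $k=1$.

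## II. Preliminaries and Interpolation Lemmas

### A. Notation

Norms are Euclidean, $[m]=\{1,\dots,m\}$, and $e_1,e_2,\dots$ are the standard basis vectors. The projection onto a closed convex set $C$ is $P_C$. The class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^n$ is $\mathcal F_{\mu,L}$, with $0<\mu<L<\infty$.

Multiplying all summands by a positive constant moves no minimizer, so **we assume $\mu L=1$**. Put
$$\sigma=\frac{L+\mu}2=\frac{\kappa+1}{2\sqrt\kappa},\qquad \tau=\frac{L-\mu}2=\frac{\kappa-1}{2\sqrt\kappa},\qquad q(a)=2\tau a-a^2 .$$
Then $\sigma^2=1+\tau^2$ and $\mu^2=1-2\mu\tau$.

For $1\le j\le k<m$, a family $f_1,\dots,f_m\in\mathcal F_{\mu,L}$ is *$(j,k)$-confined* if $\|x_S^\star\|\le1$ whenever $j\le|S|\le k$. Thus $R_n(m,k)$ refers to $(1,k)$-confined families.

Except in $x^\star_S$, a set subscript on a family indexed by $[m]$ denotes an average, as in $v_S=\frac1{|S|}\sum_{i\in S}v_i$. In particular $f_S\in\mathcal F_{\mu,L}$, and its minimizer is $x_S^\star$. If $\sum_iv_i=0$ and $S$ is a uniformly random $\ell$-subset of $[m]$, the variance formula for sampling without replacement gives
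$$\mathbb E\,v_S=0,\qquad \mathbb E\|v_S\|^2=\frac{\theta_\ell}m\sum_{i\in[m]}\|v_i\|^2,\qquad\theta_\ell:=\frac{m-\ell}{\ell(m-1)}.\tag{3}$$

### B. Interpolation Lemmas

We start from the following known result, written in our normalization.

**Lemma 2.1** ([3, Lemma 2.2]). *Let $x,y,g\in\mathbb R^n$. Some $f\in\mathcal F_{\mu,L}$ has minimizer $y$ and satisfies $\nabla f(x)=g$ if and only if $2\sigma\langle g,x-y\rangle\ge\|g\|^2+\|x-y\|^2$.*

Eliminating the unknown minimizer gives the inequality behind our upper bounds.

**Lemma 2.2.** *Some $f\in\mathcal F_{\mu,L}$ has its minimizer in the unit ball and satisfies $\nabla f(x)=g$ if and only if $\|x\|^2-1\le q(\|g\|)+2\sigma\langle g,x\rangle$.*

*Proof.* Since $\sigma^2-1=\tau^2$, the condition of Lemma 2.1 reads $\|y-(x-\sigma g)\|\le\tau\|g\|$. This ball of admissible $y$ meets the unit ball exactly when $\|x-\sigma g\|\le1+\tau\|g\|$. Squaring gives the claim. ∎

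For a given family we always write $g_i=\nabla f_i(x^\star)$ and $\Delta=\|x^\star\|^2-1$. Then $\sum_i g_i=0$, and Lemma 2.2 applied to $f_S$ gives
$$\Delta\le q(\|g_S\|)+2\sigma\langle g_S,x^\star\rangle\qquad\text{whenever }\|x_S^\star\|\le1.\tag{4}$$

For lower bounds we cannot interpolate each $f_S$ separately, because the partial sums share their summands. The next lemma controls all of them at once. Related envelope constructions are used for worst-case functions in first-order optimization [9].

**Lemma 2.3.** *Let $c\in\mathbb R^n$, let $C\subseteq\mathbb R^n$ be closed and convex with $0\in C$, and let $v_1,\dots,v_m\in\mathbb R^n$ sum to zero. The functions*
$$f_i(x)=\frac\mu2\|x-c\|^2+\tau\operatorname{dist}(x-c,LC)^2-\langle v_i,x\rangle$$
*belong to $\mathcal F_{\mu,L}$, and for every nonempty $S\subseteq[m]$,*
$$x_S^\star=c+\mu v_S+2\tau P_C(v_S).$$
*In particular $x^\star=c$.*

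*Proof.* The function $\frac12\operatorname{dist}(y,LC)^2$ is convex and $1$-smooth, with gradient $y-P_{LC}(y)$. As $\mu+2\tau=L$, we have $f_i\in\mathcal F_{\mu,L}$.

Let $p=P_C(v_S)$ and $y=\mu v_S+2\tau p=Lp+\mu(v_S-p)$. The vector $v_S-p$ is normal to $C$ at $p$, hence to $LC$ at $Lp$. Therefore $P_{LC}(y)=Lp$, and
$$\nabla f_S(c+y)=\mu y+2\tau\mu(v_S-p)-v_S=\mu Lp+\mu L(v_S-p)-v_S=0.\qquad∎$$

## III. Minimizers in High Dimension

We first answer the question for an arbitrary range of group sizes. Formula (2) is the case $j=1$.

**Theorem 3.1.** *Let $1\le j\le k<m$, and define $s$ and $R>0$ by*
$$s=\sqrt{\frac{\theta_k}{\theta_j}}=\sqrt{\frac{j(m-k)}{k(m-j)}},\qquad R^2=1+\frac{4\tau^2s}{(1+s)^2}.$$
*In every dimension, a $(j,k)$-confined family satisfies $\|x^\star\|\le R$. Conversely, if $n\ge m$, every point of norm at most $R$ minimizes the sum of some $(j,k)$-confined family.*

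*Proof.* Put $b=2\tau/(1+s)$. Then $sb\le\tau\le b$ and
$$q(sb)=q(b)=R^2-1.\tag{5}$$

*Necessity.* Let $G^2$ be the mean of $\|g_S\|^2$ over the $j$-subsets. By (3), its mean over the $k$-subsets is $s^2G^2$. Average (4) over each of these two collections. The linear term vanishes, and the Cauchy–Schwarz inequality gives
$$\Delta\le\min\{q(G),\,q(sG)\}.$$
The function $q$ increases on $[0,\tau]$ and decreases afterwards. If $G\ge b$ then $q(G)\le q(b)$, and otherwise $q(sG)\le q(sb)$. In both cases (5) gives $\|x^\star\|\le R$.

*Sufficiency.* Confinement is preserved by orthogonal changes of variable and by the substitution $f_i\mapsto\lambda^2f_i(\cdot/\lambda)$ with $0<\lambda\le1$. The origin is trivially a possible minimizer. It is therefore enough to reach one point of norm $R$. Set $\Delta=R^2-1>0$.

Let $e=m^{-1/2}\sum_{l\in[m]}e_l$ and $v_i=\gamma\big(e_i-\frac1m\sum_{l\in[m]}e_l\big)$ with $\gamma>0$. The $v_i$ sum to zero and are orthogonal to $e$. With $a_S=\|v_S\|$ we have
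$$\langle v_S,v_T\rangle=\gamma^2\Big(\frac{|S\cap T|}{|S||T|}-\frac1m\Big)\le\min\{a_S,a_T\}^2,\tag{6}$$
because $a_S^2=\gamma^2(1/|S|-1/m)$. From now on $S$ and $T$ have sizes between $j$ and $k$. Choose $\gamma$ so that $a_S=b$ when $|S|=j$. Then $sb\le a_S\le b$, so (5) and the concavity of $q$ give
$$\Delta+a_S^2\le2\tau a_S.\tag{7}$$

For $a>0$ define
$$z(a)=\sqrt{\frac{\Delta+\mu^2a^2}{\Delta+L^2a^2}}.$$
The function $z(a)$ is decreasing, since $\mu<L$. The function $az(a)$ is increasing, since its square is $(\Delta+\mu^2a^2)/(\Delta/a^2+L^2)$. Write $z_S=z(a_S)$ and
$$d_S=\frac{z_S}{a_S}v_S-e,\qquad \nu_S=v_S+a_Sz_S\,e,$$
so that
$$v_S=\frac{a_Sz_S\,d_S+\nu_S}{1+z_S^2},\qquad\langle d_S,\nu_S\rangle=0.\tag{8}$$

Let $C$ be the convex cone generated by the finitely many vectors $d_T$. We claim that each $\nu_S$ lies in its polar cone. Indeed,
$$\langle d_T,\nu_S\rangle=\frac{z_T}{a_T}\langle v_T,v_S\rangle-a_Sz_S .$$
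If $a_T\le a_S$, this is at most $a_Tz_T-a_Sz_S\le0$ by (6). If $a_T\ge a_S$, it is at most $a_S(z_T-z_S)\le0$ by the Cauchy–Schwarz inequality. Hence (8) splits $v_S$ into orthogonal parts in $C$ and in its polar, and $P_C(v_S)=a_Sz_Sd_S/(1+z_S^2)$.

Apply Lemma 2.3 with $c=Re$. Abbreviating $a=a_S$ and $z=z_S$, we obtain $x^\star=Re$ and
$$x_S^\star=Re+\frac{Laz\,d_S+\mu\nu_S}{1+z^2}.$$
Let $A=\Delta+\mu^2a^2$ and $B=\Delta+L^2a^2$, so that $z^2=A/B$. Using $\|d_S\|^2=1+z^2$ and $\|\nu_S\|^2=a^2(1+z^2)$, we find
$$(1+z^2)\big(\|x_S^\star\|^2-1\big)=A+z^2B-4\tau Raz=2z\big(\sqrt{AB}-2\tau Ra\big).$$
Finally, $L^2+\mu^2=4\tau^2+2$ and (7) give
$$AB-4\tau^2R^2a^2=(\Delta+a^2)^2-4\tau^2a^2\le0 .$$
Thus $\|x_S^\star\|\le1$, and the family is $(j,k)$-confined. ∎

When $j=k$ we have $s=1$ and $R=\sigma$, which is the bound of [3]. So for $n\geq m$, confining all sums of exactly $k$ functions restricts $x^\star$ no more than confining the individual summands does. On the other hand, the necessity proof uses only the sizes $j$ and $k$, so the intermediate sizes add nothing to these two.

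When $j=1$ and $m\to\infty$, the radius tends to
$$\Big(1+\frac{4\tau^2\sqrt k}{(1+\sqrt k)^2}\Big)^{1/2},$$
which has order $1+\sqrt\kappa\,k^{-1/4}$. If all proper partial sums are confined, then $R^2=1+4\tau^2(m-1)/m^2$.

The number $\sqrt{\theta_k}$ is also the optimal constant in the no-dimension Helly theorem [8, Theorem 5.1], where the extremal example is again a regular simplex. Averaging over random subsets is standard in that subject; see [8, Section 3] for its history.

## IV. Minimizers in a Given Dimension

The extremal family above uses $m$ dimensions. In lower dimension the averages $g_S$ can cancel more accurately, and the radius can be smaller. We begin with a lemma that produces a confined family from any vectors whose averages stay away from zero.

**Lemma 4.1.** *Let $\delta>0$, and suppose that $v_1,\dots,v_m\in\mathbb R^{n-1}$ sum to zero and satisfy $\delta\le\|v_S\|\le1$ for $1\le|S|\le k$. Then $R_n(m,k)^2-1\ge\tau^2\delta/2$.*

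*Proof.* Identify $\mathbb R^{n-1}$ with $e^\perp$ for a unit vector $e\in\mathbb R^n$, and multiply all $v_i$ by $\tau/2$. Put
$$\Delta=\tau^2\delta/2,\qquad R=\sqrt{1+\Delta},\qquad N=R^2+\tfrac14=\Delta+\tfrac54.$$
Let $D$ be the convex hull of $Re$ and $\{y\in e^\perp:\|y\|\le\frac12\}$. Lemma 2.3 with $c=Re$ and $C=(D-Re)/(2\tau)$ gives a family with $x^\star=Re$ and
$$x_S^\star=\mu v_S+P_D(Re+2\tau v_S).$$

Fix $S$ with $|S|\le k$, and write $v_S=a\omega$ with $a>0$ and $\|\omega\|=1$. Then $\Delta\le\tau a$ and $a\le\tau/2$. By symmetry the projection lies in the plane spanned by $e$ and $\omega$, where $D$ is the triangle with vertices $Re$ and $\pm\omega/2$. The nearest point lies on the edge from $Re$ to $\omega/2$, whose squared length is $N$. This gives
$$x_S^\star=(1-t)Re+\big(\tfrac t2+\mu a\big)\omega,\qquad t=\min\{1,\tau a/N\}.$$

If $t=1$, then $\|x_S^\star\|\le\frac12+\frac12\mu\tau<1$, since $\mu\tau<\frac12$. If $t<1$, then $a^2\le\tau a/2=tN/2$. Using $N\le\frac54+\frac12\tau^2$ and $\mu^2=1-2\mu\tau$, we get
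$$t\mu a+\mu^2a^2\le\frac t2(\mu\tau+\mu^2N)\le\frac t2\Big(\frac54-\frac32\mu\tau+\frac12(\mu\tau)^2\Big)\le\frac{3t}4 .$$
Consequently
$$\begin{aligned}\|x_S^\star\|^2-1&=(1-t)^2\Delta-2t+\tfrac54t^2+t\mu a+\mu^2a^2\\&\le(1-t)^2\Delta-\tfrac54t(1-t)=(1-t)(\Delta-\tau a)\le0 .\qquad∎\end{aligned}$$

For the upper bound we need $k$-subsets whose average is close to the overall average. Their existence was proved by Ambrus, Bárány and Grinberg [10], and the sharp Euclidean constant by Pinasco [11]. We use an unbiased random version, obtained from the polytope of [10] and the pivotal rounding of Deville and Tillé [12].

**Lemma 4.2.** *Let $(g_i)_{i\in I}$ be finitely many vectors in $\mathbb R^n$ of norm at most $G$, and let $1\le k\le|I|$. There is a random $k$-subset $S\subseteq I$ with*
$$\mathbb E\,g_S=g_I,\qquad\mathbb E\|g_S-g_I\|^2\le\frac{(n+1)G^2}{2k^2}.$$

*Proof.* The polytope of all $w\in[0,1]^I$ with $\sum_iw_i=k$ and $\sum_iw_ig_i=kg_I$ contains the constant vector $k/|I|$. Start from one of its vertices, which has at most $n+1$ fractional coordinates.

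If $w$ has a fractional coordinate, then it has two, say $i$ and $l$, because its sum is an integer. The numbers $\varepsilon$ for which $w+\varepsilon(e_i-e_l)\in[0,1]^I$ form an interval with $0$ in its interior. Choose one of its endpoints at random so that $\varepsilon$ has conditional mean zero, and update $w$. Each step makes another coordinate integral, so the process ends at the indicator of a $k$-subset $S$ with $\mathbb E\,g_S=g_I$.

A step increases $\mathbb E\|w\|^2$ by $2\,\mathbb E\varepsilon^2$, and it increases $\mathbb E\|\sum_iw_ig_i-kg_I\|^2$ by at most $4G^2\,\mathbb E\varepsilon^2$. The total increase of $\|w\|^2$ equals $\sum_iw_i(1-w_i)$ at the starting vertex, which is at most $(n+1)/4$. Hence $k^2\,\mathbb E\|g_S-g_I\|^2\le(n+1)G^2/2$. ∎

**Theorem 4.3.** *Let $n\ge2$, $m\ge2k$ and $d=\min\{n-1,k\}$. For every $\kappa>1$,*
$$\frac{\tau^2\sqrt d}{8k}\le R_n(m,k)^2-1\le\frac{10\,\tau^2\sqrt d}{k}.$$
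*The upper bound holds for all $m>k$.*

*Proof.* We start with the upper bound. If $d=k$, it follows from Theorem 3.1, as $s\le1/\sqrt k$ when $j=1$. So let $d=n-1$, and consider a $(1,k)$-confined family.

We use large gradients one at a time and group the others. Let $I=\{i:\|g_i\|\le4\tau\}$. If $I$ is empty, averaging (4) over singletons gives $\Delta<0$. Otherwise let $S\subseteq I$ be the random set of Lemma 4.2 when $|I|\ge k$, and let $S=I$ when $|I|<k$. In both cases
$$\mathbb E\,g_S=g_I,\qquad\mathbb E\|g_S\|\le\|g_I\|+\frac{4\tau}k\sqrt{\frac{n+1}2}.$$
Add the inequalities (4) for the singletons outside $I$ to $|I|$ times the expectation of (4) for $S$. Since $|I|g_I=-\sum_{i\notin I}g_i$, the linear terms cancel, and also $|I|\|g_I\|\le\sum_{i\notin I}\|g_i\|$. Therefore
$$m\Delta\le\sum_{i\notin I}\big(4\tau\|g_i\|-\|g_i\|^2\big)+\frac{8m\tau^2}k\sqrt{\frac{n+1}2}.$$
Every term of the sum is negative. As $n+1\le3(n-1)$ and $8\sqrt{3/2}<10$, the upper bound follows.

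For the lower bound let $p=\lfloor m/(2k)\rfloor/m$, so that $\frac1{4k}\le p\le\frac1{2k}$ and $dp\le\frac12$. Let $u_1,\dots,u_m\in\mathbb R^d$ consist of $pm$ copies of each of $e_1,\dots,e_d$, completed by zero vectors. The vectors $v_i=u_i-(p,\dots,p)$ sum to zero. Each $\|v_i\|^2$ equals $dp^2$ or $1-2p+dp^2$, so $\|v_S\|\le1$ for all $S$.

If $|S|\le k$, each coordinate of $u_S$ is zero or at least $1/k\ge2p$. Each coordinate of $v_S$ then has absolute value at least $p$. Lemma 4.1 applies with $\delta=\sqrt d/(4k)$. ∎

For example, for $\kappa\ge2$, the least $k$ that guarantees $\|x^\star\|\le2$ for every number of summands has order
$$\min\{\kappa^2,\ \kappa\sqrt n\}.$$

We now allow $k$ to be close to $m$, where the dimension enters through an exponent. The upper bound adapts the volume argument of [10, Remark 3], and the linear term in (4) lets us run it in dimension $n-1$ instead of $n$. The lower bound is related to the long minimal zero-sum sequences of [13].

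**Theorem 4.4.** *For $n\ge2$ and $\kappa>1$ there are constants $c_1,c_2>0$, depending only on $n$ and $\kappa$, such that for all $1\le k<m$,*
$$\frac{c_1}k\Big(1-\frac km\Big)^{\frac1{n-1}}\le R_n(m,k)^2-1\le\frac{c_2}k\Big(1-\frac km\Big)^{\frac1{n-1}}.$$

*Proof.* For $k\le m/2$ this follows from Theorem 4.3. Assume $k>m/2$, and put $r=m-k$ and $\eta=(r/m)^{1/(n-1)}$. We must show that $R_n(m,k)^2-1$ has order $\eta/m$.

*Upper bound.* Consider a $(1,k)$-confined family with $\Delta>0$. Theorem 3.1 gives $\|x^\star\|\le\sigma$, so $\|g_i\|\le G:=L(\sigma+1)$ by smoothness. The Steinitz lemma of Grinberg and Sevastyanov [14] states that vectors in $\mathbb R^n$ with zero sum and norms at most $G$ can be ordered so that all initial sums have norm at most $nG$. Order the $g_i$ in this way. Let $N=\lfloor m/r\rfloor\ge2$ and $p_l=\sum_{i\le lr}g_i$ for $0\le l<N$.

For $l<l'$, the difference $w=p_{l'}-p_l$ is the sum of the $g_i$ over a set $S$ with $r\le|S|\le m-r$. Both $S$ and its complement have at most $k$ elements. From (4) and $q(a)\le2\tau a$ we get
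$$\begin{aligned}|S|\,\Delta&\le2\tau\|w\|+2\sigma\langle w,x^\star\rangle,\\(m-|S|)\,\Delta&\le2\tau\|w\|-2\sigma\langle w,x^\star\rangle .\end{aligned}$$
Adding them gives $\|w\|\ge m\Delta/(4\tau)$. Since both left-hand sides are positive, we also have $\sigma|\langle w,x^\star\rangle|\le\tau\|w\|$. Let $\Pi$ be the orthogonal projection onto $(x^\star)^\perp$. As $\|x^\star\|>1$,
$$\|\Pi w\|\ge\sqrt{1-\tau^2/\sigma^2}\;\|w\|=\frac{\|w\|}\sigma\ge\rho:=\frac{m\Delta}{4\tau\sigma}.$$

The $N$ points $\Pi p_l$ are thus $\rho$-separated in an $(n-1)$-dimensional ball of radius $nG$. In particular $\rho\le2nG$, and comparing volumes gives $N(\rho/2)^{n-1}\le(2nG)^{n-1}$. With $N\ge m/(2r)$ we obtain $\rho\le8nG\eta$, that is,
$$\Delta\le32\,n\tau\sigma G\,\eta/m .$$

*Lower bound.* Let $B=\lceil1/\eta\rceil$, so that $2\le B\le2/\eta$ and $B^{n-1}\ge m/r>2$. Let $d$ be the integer with
$$2B^{d-1}<m/r\le2B^d .$$
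Then $1\le d\le n-1$ and $\sum_{l\in[d]}B^{l-1}<2B^{d-1}<m$. Let $u_1,\dots,u_m\in\mathbb R^d$ consist of $B^{l-1}$ copies of $e_l$ for each $l\in[d]$, completed by zero vectors. The vectors $v_i=u_i-u_{[m]}$ sum to zero, and $\|v_S\|\le\sqrt2$ for all $S$.

Let $1\le|S|\le k$ and $t=|S|/m$, so that $1-t\geq r/m$. The $l$-th coordinate of $|S|v_S$ is an integer minus $B^{l-1}t$. Its absolute value is therefore at least $\delta_l:=\operatorname{dist}(B^{l-1}t,\mathbb Z)$.

We claim that some $\delta_l$ is at least $t/(2B)$. This is clear if some $\delta_l\ge1/(2B)$. Otherwise $\delta_{l+1}=B\delta_l$ for all $l<d$, and
$$\delta_d=B^{d-1}\delta_1\ge B^{d-1}t(1-t)\ge B^{d-1}t\,\frac rm\ge\frac t{2B}.$$
Hence $\|v_S\|\ge1/(2Bm)\ge\eta/(4m)$. Lemma 4.1 applied to the vectors $v_i/\sqrt2$ gives
$$R_n(m,k)^2-1\ge\frac{\tau^2\eta}{8\sqrt2\,m}.\qquad∎$$

In particular, no exact Helly theorem holds, even in the plane. When every proper partial sum is minimized in the unit ball, the largest possible distance from $x^\star$ to that ball has order $m^{-n/(n-1)}$, for fixed $n$ and $\kappa$.

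## V. Bounds When the Summands Are Quadratic

For quadratic summands a single group size already gives a gain. The proof uses the usual argument for the Kantorovich inequality.

**Theorem 5.1.** *Let $1\le k<m$. Every $(k,k)$-confined family of quadratic functions satisfies*
$$\|x^\star\|^2\le1+\tau^2\theta_k=1+\frac{(\kappa-1)^2}{4\kappa}\,\frac{m-k}{k(m-1)}.$$
*The bound is attained when $n\ge m$.*

*Proof.* Let $H_i$ be the Hessian of $f_i$, and let $e$ be a unit vector with $\langle e,x^\star\rangle=\|x^\star\|$. Put $y=H_{[m]}^{-1}e$ and $w_i=H_iy$, so that $w_{[m]}=e$. The eigenvalues of $H_i$ lie in $[\mu,L]$, so $H_i^2\preceq2\sigma H_i-\mathrm{Id}$. Hence
$$\frac1m\sum_i\|w_i-e\|^2=\frac1m\sum_i\|w_i\|^2-1\le2\sigma\langle e,y\rangle-\|y\|^2-1\le\sigma^2-1=\tau^2 .$$
For a uniformly random $k$-subset $S$, formula (3) gives $\mathbb E\|w_S\|^2\le1+\tau^2\theta_k$. The vector $g_S=H_S(x^\star-x_S^\star)$ has mean zero. Taking its inner product with $y$ yields
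$$\|x^\star\|=\mathbb E\langle w_S,x_S^\star\rangle\le\mathbb E\|w_S\|\le\sqrt{1+\tau^2\theta_k}.$$

For tightness, let $R=\sqrt{1+\tau^2\theta_k}$ and fix a unit vector $e$. Let $u_1,\dots,u_m\in e^\perp$ be unit vectors forming a regular simplex centered at the origin. Then $\|u_S\|^2=\theta_k$ whenever $|S|=k$. Define
$$H_i=\frac1\sigma\big(ee^\top+\tau eu_i^\top+\tau u_ie^\top\big)+\Big(2\sigma-\frac1\sigma\Big)(\mathrm{Id}-ee^\top).$$
On the plane spanned by $e$ and $u_i$, this matrix has trace $2\sigma$ and determinant $1$, so its eigenvalues there are $\mu$ and $L$. On the orthogonal complement it acts as $2\sigma-1/\sigma$. This number is a diagonal entry of the $2\times2$ block, so it lies in $[\mu,L]$.

For $|S|=k$, direct multiplication gives $H_S(u_S-\tau\theta_ke)=\lambda u_S$ with $\lambda=2\sigma-R^2/\sigma$. The functions
$$f_i(x)=\frac12\big\langle H_i(x-Re),\,x-Re\big\rangle-\frac{\lambda\tau}R\langle u_i,x\rangle$$
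therefore have $x^\star=Re$ and
$$x_S^\star=Re+\frac\tau R(u_S-\tau\theta_ke)=\frac{e+\tau u_S}R .$$
The last vector has norm one. ∎

Thus $k\ge\kappa/12$ guarantees $\|x^\star\|\le2$ for quadratics, whereas general summands in high dimension require $k$ of order $\kappa^2$. A similar contrast is known for the bias of empirical minimizers. It has order $1/k$ for samples of size $k$ under higher-order smoothness assumptions [6], and it can be much larger without them [7].

## VI. Conclusions

We have determined how much the minimizers of partial sums, known only to lie in a ball, restrict the minimizer of the full sum. The answer is exact when $n\ge m$, sharp up to absolute constants when $m\ge2k$, and sharp in its dependence on $m$ and $k$ in every fixed dimension.

Two finer questions remain. One is the dependence on $n$ and $\kappa$ in Theorem 4.4 when $k$ is close to $m$. The other is the exact radius for quadratic summands when all sizes up to $k$ are confined, for which Theorem 5.1 gives only an upper bound.
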